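# The Optimal Worst-Case Convergence Rate of Parallel Methods for Nonlinear Complementarity Problems with Diagonally Dominant M-Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how much parallelism can accelerate the solution of nonlinear complementarity problems with M-functions $F(x)=x-G(x)$ on $\mathbb R^n$. Here $G$ is isotone and contracts the maximum norm by a factor $\gamma=1-1/\kappa$, and the solution lies in the unit cube. With $\alpha$ evaluations of $F$ per round, the optimal worst-case number of rounds in which a deterministic method reaches accuracy $\varepsilon$ is of order $\min\{\kappa,\,n/\ln\alpha\}\ln(1/\varepsilon)$, provided $\gamma\ge1/2$, $4n^2\le\alpha\le e^{n/256}$ and $\varepsilon\le\min\{1/4,1/\kappa\}$. Arithmetic between rounds is not counted. We then allow each processor to solve exactly any subproblem in which at least $k$ unknowns are frozen. Every deterministic method still has, on some problem, a convergence factor of at least $\gamma(1-2\gamma^\ell)$, where $\ell=\lfloor k^2/(12n\ln(2\alpha+2))\rfloor$. When $\ell$ is large compared with $\kappa\ln(2\kappa)$, no choice of blocks, overlaps, weights or relaxation parameters therefore improves appreciably on the worst-case rate of the Jacobi method. Lower bounds are also proved for randomized methods, serial methods and convex $G$.

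**Keywords**—Nonlinear complementarity problem, M-function, Nonlinear multisplitting, Parallel complexity, Optimal convergence rate.

## 1. INTRODUCTION

For a mapping $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a vector $x^*$ with

$$x^*\ge0,\qquad F(x^*)\ge0,\qquad (x^*,F(x^*))=0. \tag{1.1}$$

The theory of relaxation methods for M-functions and Z-functions goes back to Rheinboldt [1], Moré [2] and Tamir [3]. Multisplitting [4,5] makes these methods parallel. Bai [6] introduced the nonlinear multisplitting AOR method, NMAOR$(r,\omega)$, for (1.1). He proved its monotone and global convergence, and showed that its monotone iterates improve as $\omega$ increases to 1. Such results compare the members of one family of methods. They leave open the question that motivates the family: how many iterations can be saved by more processors, larger overlapping blocks, better parameters, or a different method altogether?

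We study this question for the class $\mathcal M(n,\gamma)$, $0<\gamma<1$. It consists of the mappings $F(x)=x-G(x)$ such that $G$ is isotone,

$$\|G(x)-G(y)\|\le\gamma\|x-y\|\qquad(x,y\in\mathbb R^n),$$

and the solution of (1.1) lies in $[0,1]^n$. Throughout, $\|\cdot\|$ is the maximum norm and $\kappa=1/(1-\gamma)$. For smooth $F$, the conditions on $G$ say that $F'(x)$ is a Z-matrix with diagonal entries at most 1 and row sums at least $1-\gamma$. On this class, the Jacobi method started at the center of the cube has error at most $\gamma^T/2$ after $T$ iterations.

Our results are as follows.

- **The optimal rate.** For deterministic methods with $\alpha$ evaluations of $F$ per round, in the parameter range stated in the abstract, the optimal number of rounds is
$$\Theta\big(\min\{\kappa,\ n/\ln\alpha\}\,\ln(1/\varepsilon)\big)$$
(Theorem 5). If $\alpha$ is a fixed power of $n$ and $n$ is large, then $\gamma^T/2$ is exactly the least worst-case error for all $T$ up to a constant multiple of $n$ (Theorem 1).
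- **Multisplitting.** Suppose that each processor learns all of $F$ on a coordinate slice with at least $k$ frozen unknowns. For deterministic methods, the Jacobi error is still exactly optimal for $T<\ell$, with $\ell$ as in the abstract. The worst-case convergence factor cannot fall below $\gamma(1-2\gamma^\ell)$. A finite-horizon version holds for randomized methods (Theorem 2).
- **Serial methods and convex mappings.** Similar bounds hold for serial methods with adaptive ordering (Theorem 3). When $n$ is large compared with $T^3\ln(2\alpha T)$, the Jacobi error is nearly optimal for evaluation methods even if the components of $G$ are convex (Theorem 6).

The optimality of simple iteration among sequential methods is classical for Euclidean contractions in high dimension; see [7]. In the maximum norm, Goyal and Grand-Clément [8] and Lee and Ryu [9] proved lower bounds for accelerated value iteration while the number of steps is below the dimension. Their examples are affine, so one round of $n+1$ evaluations would identify them. Chen, Li and Yannakakis [10] showed that polynomially many evaluations in $n$ and $\ln(\kappa/\varepsilon)$ suffice for every maximum-norm contraction. Algorithms for isotone contractions are given in [11]. Sequential lower bounds for nonexpansive mappings, built from clipping operations, appear in [12].

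Lower bounds on parallel rounds were initiated by Nemirovski [13] for convex minimization; see also [14,15], and [16] for Brouwer fixed points. We borrow from [13] the principle of revealing one layer of a problem per round, and from [14] the idea of a "wall" that conceals the remaining layers. Our upper bound uses the pyramids and balanced points of [10]. To our knowledge, two ingredients are new. One is an isotone construction that reuses its coordinates indefinitely with almost no loss in the factor $\gamma$. The other is a choice of simultaneous cuts that gains the factor $\ln\alpha$.

## 2. THE PARALLEL METHODS

Write $\mathbf 1$ for the vector of ones and $\mathbf 1_S$ for the indicator vector of $S$. The symbols $\vee$ and $\wedge$ denote componentwise maximum and minimum. Put $\Phi(x)=0\vee G(x)$. Problem (1.1) is equivalent to $x=\Phi(x)$.

A *slice* is a set
$$\Sigma(I,y)=\{x\in\mathbb R^n : x_j=y_j\ \text{for } j\in I\}.$$
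An **$(\alpha,k)$-method**, $1\le k\le n$, starts from a vector $x^0$ chosen without information on $F$. In round $t=1,2,\dots$ it does three things:

1. it selects at most $\alpha$ slices with $|I|\ge k$;
2. it receives the restrictions of all $n$ components of $F$ to these slices;
3. it produces an iterate $x^t$.

Each choice is an arbitrary function of $n$, $\gamma$ and the answers already received. A randomized method may also use a random seed. If $k=n$, the slices are points, and we speak of an **evaluation method**.

A processor that knows $F$ on a slice can perform any number of relaxation sweeps on the free unknowns, or solve the subproblem exactly. Thus NMAOR$(r,\omega)$ with the block multisplitting (2.1),(2.2) of [6] is an $(\alpha,k)$-method whenever its blocks satisfy $|J_i|\le n-k$. This is so for all parameters and weights, even if they and the blocks change from round to round.

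A **serial method** selects in each step one index $m$ and one line parallel to a coordinate axis. It receives $F_m$ on that line before choosing its next step. The nonlinear Gauss–Seidel, SOR and AOR methods, in any adaptive ordering, are of this kind.

We also need a new method. For $y\in\mathbb R^k$, define the $2k$ disjoint open pyramids
$$P_i^\pm(y)=\{v:\ \pm(v_i-y_i)>0,\ \ |v_i-y_i|>|v_j-y_j|\ \text{for } j\ne i\}.$$
They cover $\mathbb R^k$ up to a null set. For $X\subset\mathbb R^k$, a finite set $Y$ and signs $\sigma:Y\to\{+,-\}^k$, let
$$X[Y,\sigma]=X\cap\bigcap_{y\in Y}\ \bigcup_{i=1}^kP_i^{\sigma_i(y)}(y).$$

Write $x=(u,w)$ with $u\in\mathbb R^k$. Let $w(u)$ solve the subproblem with $u$ frozen, and let $\Psi(u)$ consist of the first $k$ components of $\Phi(u,w(u))$. One slice determines both $w(u)$ and $\Psi(u)$. For $k=n$, we have $\Psi=\Phi$.

**METHOD (parallel cutting).** Put $K=\max\{2,\sqrt{\alpha/(2k)}\}$ and $X_0=[0,1]^k$. For $t=0,1,\dots$, choose a nonempty set $Y_t$ of at most $\alpha$ points such that

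$$\operatorname{vol}X_t[Y_t,\sigma]\le K^{-1}\operatorname{vol}X_t\quad\text{for every }\sigma. \tag{2.1}$$

Evaluate $\Psi$ on $Y_t$. Take $\sigma_i(y)=+$ if $\Psi_i(y)>y_i$, and $\sigma_i(y)=-$ otherwise. Set $X_{t+1}=X_t[Y_t,\sigma]$. Finally, set $x^{t+1}=(y,w(y))$, where $y$ minimizes $\|\Psi(y)-y\|$ over $Y_0\cup\dots\cup Y_t$.

Lemma 1 below shows that the sets $Y_t$ exist.

## 3. DEFINITIONS AND PRELIMINARY RESULTS

Every $F\in\mathcal M(n,\gamma)$ is off-diagonally antitone, and it is surjective by the contraction principle. If $F(x)\le F(y)$ and $s=\max_j(x_j-y_j)>0$, then $x-y\le G(y+s\mathbf 1)-G(y)\le\gamma s\mathbf 1$, which is impossible. Hence $F$ is a surjective M-function, as in the global convergence theory of [6].

Starting from $x^0=\frac12\mathbf 1$, the iteration $x^{t+1}=\Phi(x^t)$ uses one evaluation per round and satisfies

$$\|x^t-x^*\|\le\tfrac12\gamma^t. \tag{3.1}$$

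The same bound holds for NMAOR$(r,1)$ with the block multisplitting and $0\le r\le1$, and so for the nonlinear Jacobi method. Indeed, suppose that the other arguments of the $m$th scalar subproblem have errors at most $E$. Its solution $s$ satisfies $|s-x_m^*|\le\gamma\max\{E,|s-x_m^*|\}$, and hence $|s-x_m^*|\le\gamma E$. The relaxed intermediate values keep errors at most $E$, and averaging preserves the bound $\gamma E$.

**Lemma 1.** *For every bounded measurable $X_t\subset\mathbb R^k$, there is a nonempty set $Y_t$ of at most $\alpha$ points satisfying (2.1).*

**Proof.** Write $X=X_t$ and $V=\operatorname{vol}X$. We may assume $V>0$. Let $X'\subset X$ have positive volume. The continuous coercive function $y\mapsto\int_{X'}\|v-y\|\,dv$ has a minimizer. By dominated convergence, its $i$th partial derivative is
$$\operatorname{vol}(X'\cap P_i^-(y))-\operatorname{vol}(X'\cap P_i^+(y)).$$
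At a minimizer, these two volumes have a common value $v_i$, and $2\sum_i v_i=\operatorname{vol}X'$. Call such a point *balanced* for $X'$. One balanced point for $X$ proves the lemma when $K=2$.

Now let $K=\sqrt{\alpha/(2k)}>2$. Say that $y$ *separates* two points if they lie in opposite pyramids $P_i^+(y)$ and $P_i^-(y)$ for some $i$. Start with $Y=\emptyset$. As long as some $X'=X[Y,\sigma]$ has volume greater than $V/K$, add to $Y$ a balanced point for $X'$.

No two points of $X'$ are separated by an earlier member of $Y$. The new point separates a set of ordered pairs in $X'\times X'$ of measure
$$2\sum_iv_i^2\ge\frac{(\operatorname{vol}X')^2}{2k}>\frac{V^2}{\alpha}.$$
Since $X\times X$ has measure $V^2$, the process stops after at most $\alpha$ additions. ∎

**Lemma 2.** *For an integer $\ell\ge1$, let $\rho=\rho(\gamma,\ell)$ be the unique root in $(0,\gamma)$ of $\rho=\gamma(1-2\rho^\ell)$. Then*

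$$\rho\ge\gamma(1-2\gamma^\ell),\qquad \rho\ge\gamma(4\ell)^{-1/\ell}. \tag{3.2}$$

**Proof.** The function $s-\gamma(1-2s^\ell)$ is increasing for $s\ge0$, negative at $0$ and positive at $\gamma$. The first bound follows from $\rho<\gamma$. For $s=\gamma(4\ell)^{-1/\ell}$, we have $2s^\ell\le1/(2\ell)$. Since $(1-1/(2\ell))^\ell\ge1/2\ge1/(4\ell)$, it follows that $s\le\gamma(1-2s^\ell)$. Thus $s\le\rho$. ∎

We now construct the difficult problems. Fix $\ell\ge1$. A *chain* is a sequence $(\mathcal D_t,S_t)_{t\ge0}$, where $S_t$ is a nonempty subset of $\{1,\dots,n\}$ and $\mathcal D_t$ is a nonempty family of such subsets, with two properties:

- **(C1)** $S_t\cap S_u=\emptyset$ whenever $0<u-t<\ell$;
- **(C2)** no member of $\mathcal D_t$ is contained in $S_t\cup\dots\cup S_{t+\ell-1}$.

Condition (C1) says that $S_t$ is a subset of
$$V_t=\{1,\dots,n\}\setminus\bigcup_{\max\{0,\,t-\ell+1\}\le u<t}S_u .$$

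A sequence of radii $(R_t)_{t\ge0}$ is *admissible* if

$$R_0=1,\qquad 0\le R_{t+1}\le\gamma(R_t-2R_{t+\ell})\quad(t\ge0). \tag{3.3}$$

Such a sequence decreases to zero. Given a chain and admissible radii, define
$$c^t=\sum_{u<t}(R_u-R_{u+\ell})\mathbf 1_{S_u},\qquad z=\lim_{t\to\infty}c^t,$$
$$g_t(x)=\min_{j\in S_t}(x_j-c_j^t),\qquad q_t(x)=\max_{D\in\mathcal D_t}\ \min_{j\in D}(x_j-c_j^t),$$
$$B_t(x)=c^{t+1}+\gamma\big(q_t(x)-R_{t+\ell}\big)\mathbf 1,\qquad C_t(x)=c^{t+1}+\gamma\big(g_t(x)-R_{t+\ell}\big)\mathbf 1 .$$
For a mapping $H$, put $\Pi_t[H]=B_t\vee(C_t\wedge H)$, and let

$$G^{(0)}=B_0,\qquad G^{(t)}=\Pi_0\Pi_1\cdots\Pi_{t-1}[B_t]. \tag{3.4}$$

The mapping $G^{(t)}$ depends only on the pairs $(\mathcal D_u,S_u)$ with $u\le t$. We call $x$ **$t$-blind** if $g_t(x)\le q_t(x)$.

**Lemma 3.** *The mappings $G^{(t)}$ converge pointwise to a mapping $G$ with the following properties.*

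*(a) $F(x)=x-G(x)$ belongs to $\mathcal M(n,\gamma)$, and its NCP has the solution $z$.*

*(b) If $x$ is $t$-blind, then $G(x)=G^{(t)}(x)$ and $\|x-z\|\ge\frac12(R_t-2R_{t+\ell})$.*

*If $R_{T+1}=0$, then (a), and (b) for $t\le T$, also hold with the piecewise linear mapping $G^{(T+1)}$ in place of $G$.*

**Proof.** The mappings $B_t$ and $C_t$ are isotone and $\gamma$-Lipschitz. These properties are preserved by $\vee$, $\wedge$ and pointwise limits. Since $\Pi_t[B_{t+1}]\ge B_t$, the sequence $G^{(t)}$ is nondecreasing. It is bounded above by $B_0\vee C_0$, so it converges.

Fix an index $j$, and let $t_1<t_2<\cdots$ be the times $u\ge t$ at which $j\in S_u$. By (C1), $R_{t_i}-R_{t_i+\ell}\le R_{t_i}-R_{t_{i+1}}$. Telescoping gives $0\le z_j-c_j^t\le R_{t_1}$, and the difference is zero if there is no such time. Therefore
$$0\le z-c^t\le R_t\mathbf 1,$$
and $z_j-c^t_j\le R_{t+\ell}$ for $j\notin S_t\cup\dots\cup S_{t+\ell-1}$. By (C2) and the definition of $c^{t+1}$,

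$$0\le q_t(z)\le R_{t+\ell},\qquad g_t(z)\ge R_t-R_{t+\ell}. \tag{3.5}$$

Together with (3.3), this yields
$$B_t(z)\le c^{t+1}\le z\le c^{t+1}+R_{t+1}\mathbf 1\le C_t(z).$$
Evaluating (3.4) from the inside, we obtain $B_t(z)\le G^{(t)}(z)\le z$. Also $B_t(z)\ge c^{t+1}-\gamma R_{t+\ell}\mathbf 1$, which tends to $z$. Thus $G(z)=z$. If $R_{T+1}=0$, then $B_{T+1}(z)=z$, and so $G^{(T+1)}(z)=z$ as well. Since $0\le z\le\mathbf 1$, (a) follows.

If $x$ is $t$-blind, then $C_t(x)\le B_t(x)$, so $\Pi_t[H](x)=B_t(x)$ for every $H$. Hence $G^{(u)}(x)=G^{(t)}(x)$ for all $u\ge t$. Finally, $g_t-q_t$ is 2-Lipschitz. It is nonpositive at $x$, and it is at least $R_t-2R_{t+\ell}$ at $z$ by (3.5). This proves (b). ∎

We apply Lemma 3 through a *simulated run* of a deterministic method, in which round $t+1$ is answered according to $x-G^{(t)}(x)$. The rules of the method are extended arbitrarily to histories that no problem produces. In this run, $x^t$ and the slices of round $t+1$ depend only on the pairs $(\mathcal D_u,S_u)$ with $u<t$.

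Call stage $t$ **good** if $x^t$ and all points of the slices or lines of round $t+1$ are $t$-blind. If stages $0,\dots,T$ are good, Lemma 3(b) and induction show that the simulated run agrees up to $x^T$ with the true run on $F$. In that case,

$$\|x^T-x^*\|\ge\tfrac12(R_T-2R_{T+\ell}). \tag{3.6}$$

We use three sequences of radii. Each satisfies (3.3) by direct substitution.

| | Radii | Right side of (3.6) |
|---|---|---|
| (A) | $R_t=\gamma^t$ for $t\le T$, zero afterwards, where $T<\ell$ | $\gamma^T/2$ |
| (B) | $R_t=\rho^t$ for $t\le T$, zero afterwards | $\rho^T/2$ |
| (C) | $R_t=\rho^t$ for all $t$ | $\rho^{T+1}/(2\gamma)$, for every $T$ |

For (A) and (B) we take $G=G^{(T+1)}$.

## 4. ANALYSIS OF THE OPTIMAL CONVERGENCE RATE

We begin with evaluation methods.

**Theorem 1.** *Let $\alpha\ge n\ge2$ and $\nu=n/\ln\alpha\ge256$. Put $\ell=\lfloor\nu\ln\nu/40\rfloor$ and $\rho=\rho(\gamma,\ell)$. Every deterministic evaluation method with $\alpha$ processors has the following properties.*

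*(a) For each $T\ge0$, there is a piecewise linear $F\in\mathcal M(n,\gamma)$ with $\|x^T-x^*\|\ge\rho^T/2$. If $T<\ell$, this holds with $\gamma$ in place of $\rho$.*

*(b) There is a single $F\in\mathcal M(n,\gamma)$ with $\|x^t-x^*\|\ge\rho^{t+1}/2$ for all $t\ge0$.*

*Moreover, $\rho\ge\gamma\,\alpha^{-100/n}$.*

**Proof.** It suffices to construct, for any admissible radii, a chain all of whose stages are good. Put
$$h=\lceil7\ln\alpha\rceil,\qquad d=\lceil4\ln\alpha/\ln\nu\rceil .$$
The hypotheses imply $\alpha\ge n\ge\nu\ge256$. Hence $h\le8\ln\alpha$ and $d\le5\ln\alpha/\ln\nu$, and

$$\ell d\le n/8,\qquad (2h/n)^d\le\nu^{-d/2}\le\alpha^{-2},\qquad(\ell+1)(\alpha+1)<\alpha^2. \tag{4.1}$$

Suppose that the pairs with index below $t$ have been chosen. Consider $x^t$ and the evaluation points of round $t+1$. For each such point $x$, take the index set $D$ of $h$ largest components of $x-c^t$. Let $\mathcal D_t$ be the family of these at most $\alpha+1$ sets. If $S_t$ contains an index $j\notin D$, then
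$$g_t(x)\le x_j-c_j^t\le\min_{i\in D}(x_i-c_i^t)\le q_t(x).$$
Stage $t$ is therefore good if $S_t$ is contained in no member of $\mathcal D_t$.

To secure (C2) at the same time, we use a potential of the Erdős–Selfridge type [17]. Let $\mu=(1+1/\ell)^2e^{2hd/n}$ and
$$\Omega_t=\sum_{u<t}\ \sum_{D\in\mathcal D_u}2^{|D\cap(S_u\cup\dots\cup S_{t-1})|}\,\mu^{-(t-u)} .$$
We maintain $\Omega_t\le\ell(\alpha+1)$, starting from $\Omega_0=0$.

Draw $S_t$ uniformly among the $d$-element subsets of $V_t$, and note that $|V_t|\ge n/2$. For any $h$-element set $D$,
$$\Pr(S_t\subset D)\le(2h/n)^d,\qquad \mathbb E\,2^{|D\cap S_t|}=\sum_{A\subset D}\Pr(A\subset S_t)\le(1+2d/n)^h\le e^{2hd/n}.$$
By (4.1), $S_t$ lies in some member of $\mathcal D_t$ with probability less than $1/(\ell+1)$. Furthermore,
$$\mathbb E\,\Omega_{t+1}\le\frac{\Omega_t+\alpha+1}{(1+1/\ell)^2}\le\frac{\ell}{\ell+1}\,\ell(\alpha+1).$$
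By Markov's inequality, $\Omega_{t+1}>\ell(\alpha+1)$ with probability at most $\ell/(\ell+1)$. Some $S_t$ avoids both events, and we choose it.

The resulting sequence satisfies (C1). If some $D\in\mathcal D_u$ violated (C2), its term in $\Omega_{u+\ell}$ would be
$$2^h\mu^{-\ell}\ge e^{-2}\big(2e^{-1/4}\big)^h\ge e^{-2}\alpha^3>\alpha^2>\ell(\alpha+1),$$
a contradiction. So we have a chain with only good stages. The radii (A) and (B) give (a), and the radii (C) give (b).

Finally, $\ell\ge\nu\ln\nu/50$ and $4\ell\le\nu^2$. Thus $\ln(4\ell)/\ell\le100/\nu$, and (3.2) gives the last assertion. ∎

The next theorem admits exact block solutions and randomization.

**Theorem 2.** *Let $1\le k\le n$, $\alpha\ge1$ and $0<p\le1/2$. Suppose that*

$$\ell=\left\lfloor\frac{k^2}{12\,n\ln((\alpha+1)/p)}\right\rfloor\ge1, \tag{4.2}$$

*and put $\rho=\rho(\gamma,\ell)$. Then assertions (a) and (b) of Theorem 1 hold for every deterministic $(\alpha,k)$-method. For every randomized $(\alpha,k)$-method, (a) holds in the sense that, for a fixed $F$, the error bound is valid with probability at least $(1-p)^{T+1}$.*

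**Proof.** Put $\Lambda=\ln((\alpha+1)/p)>1$ and $d=\lceil2n\Lambda/k\rceil\le3n\Lambda/k$. Then $\ell d\le k/4$. Let every $\mathcal D_t$ consist of all sets of $\ell d+1$ indices. Draw $S_t$ uniformly among the $d$-element subsets of $V_t$. Conditions (C1) and (C2) then hold automatically.

Consider a deterministic method, and condition on $S_0,\dots,S_{t-1}$. Let $\Sigma(I,y)$ be a slice of round $t+1$ of the simulated run, or the one-point slice $\{x^t\}$. Remove from $I$ the indices of the $\ell d$ largest numbers $y_j-c_j^t$, $j\in I$, and call the remainder $L$.

Take $j\in L$ and any $x$ in the slice. The removed indices together with $j$ form a member of $\mathcal D_t$, so $q_t(x)\ge x_j-c_j^t$. Hence the whole slice is $t$-blind as soon as $S_t$ meets $L$. Now

$$|L\cap V_t|\ge|I|-(2\ell-1)d\ge k/2 . \tag{4.3}$$

The probability that $S_t$ misses a fixed set of at least $k/2$ elements of $V_t$ is at most

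$$\big(1-k/(2n)\big)^d\le e^{-\Lambda}=p/(\alpha+1). \tag{4.4}$$

There are at most $\alpha+1$ slices, so stage $t$ is good with conditional probability at least $1-p$. In particular, a good choice exists at every stage. This proves the deterministic assertions.

For a randomized method, fix the seed and use the radii (A) or (B). Stages $0,\dots,T$ are all good with probability at least $(1-p)^{T+1}$. The distribution of $G^{(T+1)}$ has finite support and does not depend on the seed. Averaging over the seed shows that one mapping in this support has the stated property. ∎

A serial Gauss–Seidel sweep freezes no unknowns, so it needs a separate argument.

**Theorem 3.** *Let $1\le k<n$. For a serial method, call each group of $n-k$ consecutive steps a round, and let $x^t$ be its output after $t$ rounds. Then all assertions of Theorem 2 hold for serial methods, with $\alpha=n$ in (4.2).*

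**Proof.** Use the random chain of Theorem 2. Fix the seed and condition on $S_0,\dots,S_{t-1}$. By (3.4), the $m$th component of $G^{(t)}$ depends on $S_t$ only through whether $m\in S_t$. Each step of the simulated round $t+1$ can therefore be answered after *inspecting* one index for membership in $S_t$. If the requested index is outside $V_t$ or has already been inspected in this round, we inspect any new element of $V_t$ instead.

Fix $j\le n-k$. The first $j-1$ inspections determine the line of step $j$. This line is a slice with $|I|=n-1$. Let $L$ be its set from the proof of Theorem 2. The first inequality of (4.3) gives $|L\cap V_t|\ge n-k/2$, so at least $\lceil k/2\rceil$ elements of $L\cap V_t$ are still uninspected. Imagine inspecting that many of them next.

For a uniformly random $d$-element subset, the results of inspecting distinct elements in an adaptive order have the same distribution as in a fixed order. The probability that all these further inspections are negative is therefore bounded by (4.4). Thus the line of step $j$ is entirely $t$-blind except with probability at most $p/(n+1)$. The same holds for $x^t$.

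A union bound shows that stage $t$ is good with conditional probability at least $1-p$. The rest of the proof of Theorem 2 applies unchanged. ∎

We turn to the upper bound.

**Theorem 4.** *The parallel cutting method is a deterministic $(\alpha,k)$-method. For every $F\in\mathcal M(n,\gamma)$ and $T\ge1$, it satisfies*
$$\|x^T-x^*\|\le4\kappa^2K^{-T/k},\qquad K=\max\{2,\sqrt{\alpha/(2k)}\}.$$

**Proof.** The vector $w(u)$ exists uniquely by the contraction principle, and
$$\|w(u)-w(u')\|\le\gamma\max\{\|u-u'\|,\|w(u)-w(u')\|\}.$$
Hence $w$ is nonexpansive and $\Psi$ is a $\gamma$-contraction. Its fixed point $u^*\in[0,1]^k$ satisfies $x^*=(u^*,w(u^*))$. By Lemma 1, the method is well defined and $\operatorname{vol}X_T\le K^{-T}$.

Let $\Delta$ be the distance from $u^*$ to $Y=Y_0\cup\dots\cup Y_{T-1}$. Suppose that $0<\delta<\min\{1,\Delta/(2\kappa)\}$. Let $y\in Y$, $\|v-u^*\|\le\delta$ and $v\in P_i^{s}(y)$, where $s=\pm$. Then
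$$s\big(\Psi_i(y)-y_i\big)\ge s(u_i^*-y_i)-\gamma\|y-u^*\|\ge(1-\gamma)\|y-u^*\|-2\delta>0,$$
so $\sigma_i(y)=s$. Consequently, almost every point of $[0,1]^k$ within distance $\delta$ of $u^*$ belongs to $X_T$. This gives $\delta^k\le K^{-T}$. Since $K^{-T/k}<1$, we conclude that $\Delta\le2\kappa K^{-T/k}$.

Finally,
$$\kappa^{-1}\|y-u^*\|\le\|\Psi(y)-y\|\le2\|y-u^*\|.$$
The point of $Y$ with least residual is thus within $2\kappa\Delta$ of $u^*$. As $w$ is nonexpansive, the theorem follows. ∎

Theorems 1 and 4 together determine the optimal order of the number of rounds.

**Theorem 5.** *Let $\gamma\ge1/2$, $4n^2\le\alpha\le e^{n/256}$ and $0<\varepsilon\le\min\{1/4,1/\kappa\}$. Let $T^*$ be the least number of rounds in which a deterministic evaluation method with $\alpha$ processors guarantees error at most $\varepsilon$ on $\mathcal M(n,\gamma)$. Then*
$$\frac1{204}\min\Big\{\kappa,\frac n{\ln\alpha}\Big\}\ln\frac1\varepsilon\ \le\ T^*\ \le\ \left\lceil16\min\Big\{\kappa,\frac n{\ln\alpha}\Big\}\ln\frac1\varepsilon\right\rceil .$$

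**Proof.** We have $1/\kappa\le\ln(1/\gamma)\le2/\kappa$ and $\ln(1/(2\varepsilon))\ge\frac12\ln(1/\varepsilon)$. Theorem 1 gives
$$T^*\Big(\frac2\kappa+\frac{100\ln\alpha}n\Big)\ge\frac12\ln\frac1\varepsilon,$$
which implies the lower bound.

By (3.1), $\lceil\kappa\ln(1/\varepsilon)\rceil$ rounds suffice. In Theorem 4 with $k=n$, we have $K\ge\alpha^{1/4}$ and $4\kappa^2/\varepsilon\le\varepsilon^{-4}$. Thus $\lceil16(n/\ln\alpha)\ln(1/\varepsilon)\rceil$ rounds also suffice. ∎

The mappings (3.4) use both maxima and minima. Our last theorem concerns convex $G$. This is the setting of Bellman equations, for which Newton's method is policy iteration.

**Theorem 6.** *Let $T\ge1$, $0<p<1$, $N=\lfloor n/(T+1)\rfloor\ge1$ and $\Lambda=\ln(\alpha(T+1)^2/p)$. Suppose that $\beta=5\sqrt{\Lambda/N}<1$. For every randomized evaluation method with $\alpha$ processors, there is an $F\in\mathcal M(n,\gamma)$, with all components of $G$ convex, such that*
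$$\|x^T-x^*\|\ge\tfrac12(1-\beta)^{T+1}\gamma^T$$
*with probability at least $1-p$. This remains true if each evaluation also returns all derivatives of $F$ that exist at the point.*

**Proof.** Choose disjoint index sets $A_0,\dots,A_T$ of size $N$. Put $d=\lceil\sqrt{N\Lambda}\rceil$ and $b_t=(\gamma(1-\beta))^t$. Since $\Lambda>1$, we have $2d/N+\Lambda/d\le\beta$.

For each $t$, draw $d$ indices independently and uniformly from $A_t$, and denote this sample by $S_t$. Let $m_t(x)$ be the mean of the $d$ sampled components of $x$, and define
$$W_t(x)=b_t\ln\Big(\frac1N\sum_{j\in A_t}e^{x_j/b_t}\Big)+\frac{b_t\Lambda}d .$$
Both functions are convex, isotone and 1-Lipschitz. For fixed $x$, Markov's inequality applied to $\exp(d\,m_t(x)/b_t)$ gives

$$\Pr\big(m_t(x)\ge W_t(x)\big)\le e^{-\Lambda}. \tag{4.5}$$

For $0\le t<T$, set
$$G_j=\gamma\max\{W_t,m_t\}\quad(j\in S_{t+1}),\qquad G_j=\gamma W_t\quad(j\in A_{t+1}\setminus S_{t+1}).$$
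Set $G_j=1$ on $S_0$, and $G_j=0$ for all remaining $j$. Let $z$ be the fixed point of $G$.

We claim that $z_j=\gamma^t$ on $S_t$ and $0\le z_j\le\gamma^t-b_t$ on $A_t\setminus S_t$. This is clear for $t=0$. If it holds for $t$, then $m_t(z)=\gamma^t$ and

$$0\le W_t(z)\le\gamma^t-b_t+b_t\ln\Big(1+\frac{(e-1)d}N\Big)+\frac{b_t\Lambda}d\le\gamma^t-(1-\beta)b_t . \tag{4.6}$$

The claim for $t+1\le T$ follows. Hence $F\in\mathcal M(n,\gamma)$ and $x^*=z$.

Fix the seed. Simulate round $i$ with the mapping obtained from $G$ by deleting the terms $m_t$ with $t\ge i-1$. This mapping depends only on $S_0,\dots,S_{i-1}$. The points of round $i$ are therefore independent of $S_t$ for $t\ge i-1$, and $x^T$ is independent of $S_T$.

Apply (4.5) at most $\alpha T^2+1$ times. With probability at least $1-p$, we have $m_t<W_t$ at every point of every round $i$ for $i-1\le t<T$, and also $m_T(x^T)<W_T(x^T)$. The simulated and true mappings then agree near every evaluation point, so the two runs coincide.

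The function $m_T-W_T$ is 2-Lipschitz. It is negative at $x^T$, and it is at least $(1-\beta)b_T$ at $z$ by (4.6). This gives the error bound. Averaging over the seed, as in Theorem 2, yields a fixed $F$. ∎

## 5. SOME REMARKS

**Remark 1.** Take $p=1/2$ in Theorem 2 and compare with (3.1). With blocks of size at most $n-k$ and $x^0=\frac12\mathbf 1$, every NMAOR$(r,1)$-method with $0\le r\le1$ has the least possible worst-case error among deterministic $(\alpha,k)$-methods in each round $T<\ell$. In this sense the choice $\omega=1$, which [6] shows to be best within $0<\omega\le1$ for monotone iterations, is best among all these methods.

**Remark 2.** Smoothness alone does not remove the finite-horizon bounds (a). Given $\delta>0$, replace each $C_t$ by $C_t-4\delta\mathbf 1$. Then convolve each mapping (3.4) with a smooth probability density supported in $[0,\delta]^n$. The resulting $\widetilde G=\widetilde G^{(T+1)}$ is $C^\infty$, isotone and $\gamma$-Lipschitz, and $G-5\delta\mathbf 1\le\widetilde G\le G$. Its NCP solution lies between $0$ and $z$, within $5\kappa\delta$ of $z$.

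Since $g_t-q_t$ is 2-Lipschitz, $\widetilde G=\widetilde G^{(t)}$ within distance $\delta$ of every $t$-blind point, $t\le T$. The proofs of Theorems 1–3 therefore give (a) for $C^\infty$ mappings, with the error bound reduced by $5\kappa\delta$. This holds even if the derivatives of the requested components are supplied.

**Remark 3.** The mappings of Lemma 3 satisfy $F(z)=0$ and $G(x+s\mathbf 1)=G(x)+\gamma s\mathbf 1$. In the piecewise linear case, each $G_m$ is a finite max–min combination of terms $\gamma x_j+\text{const}$. Thus the bounds also apply to systems of equations, and to Shapley operators of discounted games given by an evaluation procedure.

**Remark 4.** These are worst-case results, and the difficult mappings are densely coupled. They do not exclude faster methods for sparse problems, for symmetric Jacobians, or for the form $Ax+\varphi(x)+b$ tested in [6]. Theorem 4 counts rounds of access to $F$; we do not claim that the sets $Y_t$ can be computed efficiently.

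**Remark 5.** The order in Theorem 5 is established for deterministic evaluation methods. For deterministic block methods with $k\ge\theta n$ and $\ell\ge1$, under the hypotheses of Theorem 5, Theorem 2 and (3.2) give the lower bound
$$c_\theta\min\{\kappa,\ n/(\ln\alpha\ln n)\}\ln(1/\varepsilon),$$
where $c_\theta>0$ depends only on $\theta$. We do not know whether block solutions or randomization can gain the additional factor $\ln n$.

## 6. A NUMERICAL ILLUSTRATION

The experiments in [6] use blocks that leave about one half, one third and one fifth of the unknowns frozen. Table 1 evaluates (4.2) and (3.2) for these proportions, with $n=10^8$, $\alpha=10^6$, $\gamma=0.999$ and $p=1/2$. Its entries are consequences of Theorem 2, not measurements.

**Table 1. Bounds valid for all deterministic $(\alpha,k)$-methods.**

| $k/n$ | Rounds during which the Jacobi error bound is exactly optimal | Lower bound on the worst-case convergence factor |
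|---|---|---|
| $1/2$ | more than $143{,}000$ | $0.999\,(1-10^{-61})$ |
| $\approx1/3$ | more than $63{,}000$ | $0.999\,(1-10^{-27})$ |
| $1/5$ | more than $22{,}000$ | $0.999\,(1-10^{-9})$ |
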